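# Regenerator Location on Capacitated Rings: The Slot Table Determines the Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yıldız and Karaşan (2017) showed that the regenerator location problem in flexible optical networks is solvable in polynomial time on rings when links are uncapacitated and regenerator usage is free. We determine how far this result extends to capacitated links. Usage remains free, and capacities are part of the input. We fix the *slot table*, which gives the number of slots required by each data rate at each modulation level. If this matrix has rank one, the problem remains polynomial. For every other table, it is strongly NP-hard with unit placement costs, and with costs in {0, 1} it has no finite approximation ratio unless P = NP. Feasibility can be decided in polynomial time if the table has rank one or only two distinct columns. For every remaining table, feasibility is strongly NP-complete, even when all links have the same capacity.

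**Keywords:** flexible optical networks; regenerator location; ring networks; modulation selection; computational complexity

## 1. Introduction

A flexible optical network lets each connection trade reach for bandwidth. A high modulation level occupies few frequency slots, but its signal must be regenerated after a short distance. Regenerators therefore create capacity as well as connectivity. The terms of this trade are recorded in a small table with a row for each modulation level and a column for each data rate. This table is set by the equipment, while the network and its traffic change from one planning problem to the next.

Yıldız and Karaşan (2017) introduce the regenerator location problem in flexible optical networks (RLP-FON), which chooses sites, routes, and modulation levels together. They prove it NP-hard on trees and with two demands, by reductions that use numbers written in binary. For uncapacitated links and free regenerator usage, they give polynomial algorithms on paths and rings (their Theorems 6 and 7), extending work of Flammini et al. (2011). They also show that their pricing problem is polynomial on capacitated rings. The complexity of RLP-FON itself on such rings, for a given technology, is not determined there.

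The closest routing problem is ring loading, which has one modulation level and no location decisions. It is polynomial for equal demands (Frank 1985) and NP-hard for demands written in binary (Cosares and Saniee 1994). It has an approximation scheme (Khanna 1997) and additive guarantees (Schrijver et al. 1998, Däubel 2019, Unda 2026). The hardness proof does not apply to a fixed table, where all demand sizes are constants. Routing and spectrum allocation is also hard on rings (Shirazipourazad et al. 2013), but that problem assigns specific contiguous slots, whereas RLP-FON only counts them. To the best of our knowledge, no earlier study classifies regenerator location by its slot table.

In this study, we consider rings with free regenerator usage and:

- Give a polynomial algorithm for every fixed table of rank one, with arbitrary capacities and placement costs (Theorem 1).
- Prove that, unless P = NP, no other table admits such an algorithm, or even a finite approximation ratio (Theorem 3).
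- Determine the tables for which feasibility alone is hard (Theorems 2 and 4).

**Table 1.** Complexity on Capacitated Rings with Free Regenerator Usage

| Fixed slot table | Feasibility | Minimum cost |
|---|---|---|
| Rank one | Polynomial | Polynomial |
| Rank two, two distinct columns | Polynomial | No finite ratio unless P = NP |
| All others | Strongly NP-complete | No finite ratio unless P = NP |

## 2. Mathematical Model

In this section, we define the problem and present the two polynomial algorithms.

### 2.1. Problem Definition and Notation

Fix optical reaches $\Delta^1>\dots>\Delta^\mu>0$. A *slot table* $V$ is a matrix of positive integers with a row for each modulation level and a column for each data rate. Entries are nonincreasing down each column. Rates with equal columns are identified.

Let $G=(N,E)$ be a ring with $n$ nodes. Link $e$ has length $0\le l(e)\le\Delta^1$ and integer capacity $c(e)$, into which the utilization ratio of the original model is absorbed. A regenerator site at node $i$ costs $h_i\ge0$. Each demand $d\in D$ has two distinct terminals and a rate, and $v(d,m)$ is the entry of $V$ for that rate at level $m$.

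A light-path is a concatenation of simple paths, called *segments*, that meet at sites. A segment at level $m$ has length at most $\Delta^m$ and occupies $v(d,m)$ slots on each of its links. The *load* of a link is the total number of slots occupied on it.

**Definition 1.** *Ring-RLP(V)*: Find a minimum cost set $R\subseteq N$ of sites and a light-path for each demand such that no load exceeds its capacity.

This is RLP-FON on a ring with usage cost $\eta=0$. We call the two simple paths between the terminals of a demand its *routes*.

**Lemma 1.** *For a given $R$, we may assume that each demand follows a route, regenerates at every site inside it, and uses the highest possible level on each segment.*

**Proof.** A light-path contains all links of one of the two routes. Cut this route at its inner sites, and consider the piece containing a link $e$. The inner nodes of the piece have degree two and are neither sites nor terminals of the demand. Hence, any segment of the original light-path through $e$ contains the whole piece and needs at least as many slots. □

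We consider only such solutions from now on. Adding a site never increases a load, so an instance is feasible if and only if it is feasible with $R=N$.

On a path network the routes are forced, and the loads between two consecutive sites depend only on those sites. A shortest path computation over consecutive sites then solves the problem for every table. Rings are thus the first topology on which the table matters.

### 2.2. Solution Approach for Tables of Rank One

If $V$ has rank one, we can write $v(d,m)=w(d)u(m)$ with positive integers. We call $w(d)$ the *weight* of $d$, and let $W$ be the largest weight.

Put $C=u(1)\sum_d w(d)$ and truncate all capacities to $C$. Let $\varphi(\ell)=u(m)$ for the largest $m$ with $\Delta^m\ge\ell$, and let $\varphi(\ell)=C+1$ if there is none. Charging $w(d)\varphi(\ell)$ slots for a segment of length $\ell$ makes the reach constraints part of the capacity constraints.

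We may assume that each node is a terminal of at most one demand. Otherwise, replace the node by a path of copies with the same cost, joined by links of length zero and capacity $C$. Opening any copy has the same effect on the original links as opening the node.

Number the links clockwise modulo $n$, with node $i$ between links $i-1$ and $i$. We traverse routes clockwise, so each has a start and an end. For $x\le y\le x+n$, let $U(x,y)$ be the set of demands whose chosen route contains all links $x,\dots,y$. The next lemma adapts the uncrossing argument of Schrijver et al. (1998).

**Lemma 2.** *A feasible instance has an optimal solution with $\min\{|U(x,y)|,|U(y,x+n)|\}<W$ for all such $x,y$.*

**Proof.** Take an optimal solution with the least sum of loads, and suppose that both sets have at least $W$ members. The sets are disjoint, since no route contains every link.

Choose $W$ members of each, with partial weight sums $0=A_0<\dots<A_W$ and $0=B_0<\dots<B_W$. Assume $A_W\le B_W$. Let $j(i)$ be the least index with $B_{j(i)}\ge A_i$. The $W+1$ numbers $B_{j(i)}-A_i$ lie in $\{0,\dots,W-1\}$, so two coincide. Subtraction gives nonempty subsets of the two sets with equal total weight.

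Reverse the routes of both subsets. Each new route of one subset is a subpath of every old route of the other, so its segments are no longer than theirs on the same links. New routes from different subsets share no link. Since the total weights agree, no load increases. The load of link $x$ decreases, a contradiction. □

**Lemma 3.** *For the solution of Lemma 2, there are $y_0\in\{1,\dots,n-1\}$ and a sequence of pairs $(x,y)$ from $(0,y_0)$ to $(y_0,n)$ with the following properties. Each move raises one coordinate by one, and for each pair at most $2W-1$ routes contain both links $x$ and $y$.*

**Proof.** Let $\beta(x,y)=|U(x,y)|-|U(y,x+n)|$. A move passes at most one terminal. Thus, raising $x$ increases $\beta$ by zero or one, and raising $y$ decreases it by zero or one. Since $\beta(0,1)\ge0\ge\beta(0,n-1)$, some $y_0$ has $\beta(0,y_0)=0$. Then $\beta(y_0,n)=0$ as well.

Start at $(0,y_0)$. If $\beta<0$, raise $x$; this is possible because $\beta(y_0,y)\ge0$ for $y\le n$. If $\beta>0$, raise $y$; this is possible because $\beta(x,n)\le0$ for $x\le y_0$. If $\beta=0$, raise either coordinate that has not reached its limit.

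We have $|\beta|\le1$ throughout. A route containing both links belongs to $U(x,y)$ or $U(y,x+n)$, so Lemma 2 gives the bound. □

**Theorem 1.** *If $V$ has rank one, Ring-RLP(V) can be solved with $(n+|D|)^{O(W)}$ arithmetic operations, where $W$ depends only on $V$.*

**Proof.** We first express feasibility by conditions at single nodes. Suppose $R\ne\emptyset$. The *gap* of a link is the stretch between consecutive sites that contains it, or the whole ring if $|R|=1$. Label each link $e$ with:

- the first and last nodes $r^-(e),r^+(e)$ of its gap, which determine the gap length $\ell(e)$;
- the total weight $F(e)$ of the routes on $e$, and the load $\Lambda(e)$;
- the sum $\Gamma(e)$ of $w(d)[\varphi(\ell(e))-\varphi(\ell_d)]$ over the routes that contain the first link of the gap and end at an inner node of the gap after $e$, where $\ell_d$ is the length of the last segment of $d$;
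- if $e$ is link $j\in\{1,\dots,n\}$, the total weight $M(e)$ of the routes that contain link $n$ and start at one of the nodes $1,\dots,j$.

There are polynomially many possible labels. At node $i$, between links $e$ and $e'$, we impose the following conditions.

1. $\Lambda(e)\le c(e)$.
2. $F$ and $M$ change as dictated by the route, if any, that starts or ends at $i$. The count $M$ starts from zero at node 1 and equals $F$ on link $n$.
3. If $i$ is a site, then $r^+(e)=r^-(e')=i$, $\Gamma(e)=0$, and $\Lambda(e')=F(e')\varphi(\ell(e'))-\Gamma(e')$.
4. If $i$ is not a site, then $r^-$ and $r^+$ are unchanged and differ from $i$. The values $\Lambda$ and $\Gamma$ change by the contribution of the route, if any, that starts or ends at $i$. This contribution is determined by that route and by $r^-,r^+$.

The labels of a feasible solution satisfy these conditions. Conversely, the conditions force the labels to be correct. They determine $r^\pm$ from the sites, $M$ and then $F$ from the routes, $\Gamma$ backward through each gap, and $\Lambda$ forward through each gap. For $R=\emptyset$, we keep only $F$ and $M$ and give a route $P$ of demand $d$ the weight $w(d)\varphi(l(P))$. Then $F$ is the load, and we compare it with $c$.

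Now try every $y_0$ and process nodes with two pointers, moving as in Lemma 3. At $(x,y)$, the processed nodes are $1,\dots,x$ and $y_0+1,\dots,y$. Call a demand *open* if exactly one of its terminals has been processed. Its terminals then lie on the same side of the link pair $\{0,y_0\}$ or of the pair $\{x,y\}$. Its *default* route avoids that pair, and its other route contains both links of the pair.

A state consists of $(x,y)$, the labels of links $0,y_0,x,y$, and the set of open demands not on their default routes. We restrict this set to at most $4W-2$ members. A transition processes one node. It decides whether the node is a site, chooses the next label, chooses a route if a demand becomes open, and checks the conditions above. At $(y_0,n)$, the current labels must match the stored labels of links $y_0$ and $0$.

Every complete sequence of transitions describes a feasible solution. By Lemma 3, some sequence describes an optimal one. A shortest path computation on the $(n+|D|)^{O(W)}$ states finds it. □

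### 2.3. A Feasibility Test for Two Data Rates

We use the theorem of Okamura and Seymour (1981). Consider a planar graph with integer capacities and demands and with all terminals on one face. Suppose that the incident capacities and demands have an even sum at each node. Then an integer routing exists if and only if the demand across each cut is at most its capacity.

**Theorem 2.** *If $V$ has two columns, feasibility of Ring-RLP(V) can be decided in polynomial time.*

**Proof.** Take $R=N$, so that each link $e$ has a fixed row $b^e$ of $V$. Let $f_k(e)\in\{0,\dots,|D|\}$ count the routes of rate $k$ on $e$. The following conditions are necessary.

- $b^e_1f_1(e)+b^e_2f_2(e)\le c(e)$.
- For $e\ne e'$, the sum $f_k(e)+f_k(e')$ is at least the number of rate-$k$ demands separated by these links.
- For consecutive $e,e'$, this sum has the parity of the number of rate-$k$ terminals between them.

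On a ring it is enough to check cuts with two links. The Okamura–Seymour theorem, applied to each rate with capacities $f_k$, therefore shows that the conditions are sufficient.

There are at most four consistent parity patterns. For each, use Boolean variables $[f_k(e)\ge t]$, following the encoding in Hochbaum et al. (1993). Monotonicity in $t$ and the exclusion of values of the wrong parity are implications between these variables. An upper bound on two counts gives a clause $\neg[f\ge t]\vee\neg[f'\ge t']$ for each violating pair $(t,t')$. A lower bound similarly gives $[f\ge t+1]\vee[f'\ge t'+1]$. This is a 2-SAT instance of polynomial size. □

## 3. Lower Bounds on Problem Complexity

In this section, we show that Theorems 1 and 2 cover all the tractable cases. We first identify systems of inequalities that a ring can enforce. We then use integer rounding in these systems to evaluate a Boolean formula.

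Throughout, we work with two or three rates, numbered from 1, and two rows $a,a'$ of $V$ restricted to those rates. We always have $a_1a'_2\ne a'_1a_2$.

### 3.1. Ordered Systems

**Definition 2.** An *ordered system* has a list of integer variables for each rate. The first variable of each list is zero. Each difference of consecutive variables is restricted to a given integer interval containing zero. A *position* $\pi$ selects one variable from each list, and $X(\pi)$ is the vector of the selected variables. The position $\omega$ selects the last ones. The constraints are:

- the *closing conditions* $a\cdot X(\omega)=a'\cdot X(\omega)=0$;
- an *upper chain* of inequalities $b\cdot X(\pi)\le\theta$;
- a *lower chain* of inequalities $b\cdot X(\pi)\ge\theta$.

Each inequality has its own position, row $b\in\{a,a'\}$, and integer $\theta$. Along each chain, the positions are nondecreasing in every list.

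If $a'$ is the last row of $V$, a chain may also contain *blocks*. A block is a run of consecutive inequalities with left-hand sides

$$(a+a')\cdot X(\pi)+(a-a')\cdot X(\pi_0).\tag{1}$$

The position $\pi_0$ is common to the run and fits into the order immediately before it.

Our construction uses the representation of ring loads by prefix sums from Schrijver et al. (1998).

**Lemma 4.** *Given an ordered system with numbers in unary, we can construct in polynomial time a ring instance and a set $R_0\subseteq N$ such that the system is solvable if and only if the demands can be routed with sites $R_0$. If there are no blocks, then $R_0=N$.*

**Proof.** In clockwise order, the ring consists of two *west* links, an upper half, two *east* links, and a lower half. Each half has one link per inequality of the corresponding chain, in order. The two west links are associated with $a$ and $a'$, as are the two east links. We call these four the *closing links*. Outside blocks, a link associated with row $m$ has length $\Delta^m$.

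Suppose that blocks occur, and let $a$ be row $m<\mu$. Before the links of each block, insert an *entry link* with position $\pi_0$ and length $(\Delta^m+\Delta^{m+1})/2$. The links of the block have equal lengths that sum to $\min\{\Delta^\mu,(\Delta^m-\Delta^{m+1})/2\}$. The set $R_0$ contains all nodes except the inner nodes of the paths formed by an entry link and its block. On such a path, a segment uses row $a$ if it contains the entry link, and row $a'$ otherwise.

Consider a difference $\xi\in[\xi^-,\xi^+]$ between a variable of list $k$ and its predecessor. Create a *bundle* of $\xi^+-\xi^-$ demands of rate $k$. They have one terminal in each half, at the node separating the links whose positions have reached this variable from those whose positions have not. The value $\xi$ corresponds to sending $\xi-\xi^-$ demands through the east links and the rest through the west links.

Raising $\xi$ by one adds a route to each upper link whose position has reached the variable, and removes one from the other upper links. On lower links, the effect is the opposite. Let $L_e$ be the load when all variables are zero. Summing over bundles gives the loads

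$$\begin{array}{ll}
L_e\pm b\cdot X(\omega)&\text{on closing links},\\
L_e\pm b\cdot(2X(\pi)-X(\omega))&\text{on inequality links outside blocks},
\end{array}$$

with the plus sign for east and upper links.

On a block link, the route added or removed contains the entry link unless its variable is reached by $\pi$ but not by $\pi_0$. The load is therefore

$$L_e\pm\big[a\cdot X(\pi_0)+a'\cdot(X(\pi)-X(\pi_0))-a\cdot(X(\omega)-X(\pi))\big].$$

The bracket equals (1) when $a\cdot X(\omega)=0$.

Give each closing link capacity $L_e$, which enforces exactly the closing conditions. Give inequality links capacity $L_e\pm2\theta$ outside blocks and $L_e\pm\theta$ inside blocks, which then enforces exactly the two chains. Entry links receive ample capacity. If any capacity is negative, the system is unsolvable and we output a fixed infeasible instance. □

### 3.2. Computing by Rounding

Lagarias (1985) showed that integer systems with two variables per inequality are hard when coefficients are large. Here the coefficients are fixed by $V$, so we compose many small roundings. Even so, one variable will have to influence many inequalities at once. Blocks or a third rate will provide this.

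A *step* from an integer $y$ to an integer $y'$ is a pair of inequalities

$$b_1y+\theta\le b_2s,\qquad b'_2s+\theta'\le b'_1y',\tag{2}$$

where $b,b'\in\{a,a'\}$, the constants $\theta,\theta'$ are integers, and $s$ is an integer variable. A suitable $s$ exists if and only if

$$y'\ge S(y):=\left\lceil\frac{b'_2\lceil(b_1y+\theta)/b_2\rceil+\theta'}{b'_1}\right\rceil .$$

The map $S$ is nondecreasing and tends to $-\infty$ with $y$.

**Lemma 5.** *For any two distinct integers, some step map increases their distance and some step map decreases it. In either case, the image of one of the two integers can be prescribed.*

**Proof.** Let $Q=b_2b'_1$ and $\sigma=b_1b'_2/Q$. Then $S(y+Q)=S(y)+\sigma Q$. For $r\ge1$, the average of $S(y+r)-S(y)$ over $Q$ consecutive values of $y$ is thus $\sigma r$. The choices $(b,b')=(a,a')$ and $(a',a)$ give reciprocal values of $\sigma$ different from one. Hence, the difference exceeds $r$ at some $y$ for one choice, and is below $r$ at some $y$ for the other. Adding multiples of $b_1$ to $\theta$ and of $b'_1$ to $\theta'$ translates the input and output by arbitrary integers. □

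A *switch* is a similar pair of inequalities that also depends on a bit $x$:

$$e_1y+\theta\le e_2s+\varepsilon x,\qquad e_2s+\varepsilon'x+\theta'\le e_1y'.\tag{3}$$

Here $e_1,e_2$ are positive integers. Let $\psi(y,x)$ be the least possible $y'$. We use the switches in Table 2, where $\delta$ is an integer.

**Table 2.** Switch Parameters $(\varepsilon,\varepsilon',\theta,\theta')$

| Type | Condition | Negative switch | Positive switch |
|---|---|---|---|
| I | $0<\delta<e_2$ | $(\delta,\delta,0,0)$ | $(\delta,\delta,\delta,-\delta)$ |
| II | $\delta>0$ | $(0,\delta,0,0)$ | $(\delta,0,\delta,0)$ |

Put $x^*=0$ for a negative switch and $x^*=1$ for a positive one. At $y=0$, the least $s$ is zero, except that it is positive for a positive switch with $x=0$. Substitution in the second inequality gives, in all four cases,

$$\psi(0,x^*)=0<\psi(0,1-x^*).\tag{4}$$

We reduce from Monotone SAT, in which each clause has only positive or only negative literals. This problem is NP-complete (Garey and Johnson 1979).

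For a formula with variables $x_1,\dots,x_p$, a *signal system* has rounds $1,\dots,T$. Each clause $j$ has a *signal* of integer variables $y_{t,j}$ and $s_{t,j}$, with $y_{0,j}=y_{T,j}=0$. In round $t$, the triple $(y_{t-1,j},s_{t,j},y_{t,j})$ obeys a step. The exceptions are $p$ *switch rounds* $t_1<\dots<t_p<T$. In round $t_i$, the triple obeys the switch with the sign of clause $j$ and with $x=x_i$.

**Lemma 6.** *Fix $e_1,e_2,\delta$ and a switch type. From a monotone formula we can construct, in polynomial time, a signal system that has a solution with $x\in\{0,1\}^p$ if and only if the formula is satisfiable. Its constants are bounded in absolute value by a number $K\ge1$ independent of the formula. If it is solvable, it has a solution with the same bound.*

**Proof.** A signal value of $0$ will mean that the clause is not yet satisfied, and $-1$ that it is. For each clause and variable, we build a map $\Phi(y,x)=B(\psi(A(y),x))$, where $A$ and $B$ are compositions of step maps given by Lemma 5.

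- If the variable occurs in the clause, let $B$ send $\psi(0,1-x^*)$ to $0$ and $\psi(0,x^*)$ to a negative number. This is possible by (4).
- Otherwise, decrease the distance between these two values repeatedly, so that $B$ sends both to $0$.

Choose $r\ge1$ with $B(\psi(-r,x))\le-1$ for both values of $x$. By increasing distances repeatedly, obtain $A$ with $A(0)=0$ and $A(-1)\le-r$. Then $\Phi(-1,x)\le-1$. Moreover, $\Phi(0,x)\le-1$ if this value of the variable satisfies the clause, and $\Phi(0,x)=0$ otherwise.

Only four maps $\Phi$ are needed. Pad them at both ends with a step that fixes $0$ and sends $-1$ to a negative number, so that their lengths and the places of their switches agree. Each signal passes through its maps for $x_1,\dots,x_p$. It then passes through a final step with $S(-1)=0$ and $S(0)\ge1$.

If the assignment violates clause $j$, monotonicity keeps its signal nonnegative after each $\Phi$. This forces $y_{T,j}\ge1$, which is not allowed. If the assignment satisfies all clauses, give each variable its least possible value, but raise any value below $-1$ to $-1$ at the end of each $\Phi$. Every signal then ends at zero. All values come from four fixed maps on inputs in $\{-1,0\}\times\{0,1\}$ and from the final step, so they are bounded. □

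### 3.3. The Common Layout

Both reductions arrange a signal system as an ordered system in the same way.

Number the negative clauses before the positive ones, and place a *reference signal* $j=0$ before all of them. Identify all $y_{0,j}$ with one variable $y_0=0$. Identify all $y_{T,j}$ with one variable $y_T$, which is no longer required to be zero.

List 1 consists of the variables $-y_{t,j}$ in lexicographic order of $(t,j)$. List 2 consists of an initial zero, the $s_{t,j}$ in the same order, and a final dummy variable. Unless stated otherwise, differences lie in $[-2K,2K]$.

The first inequality of each step or switch goes into the lower chain, and the second goes into the upper chain. Both chains are ordered lexicographically, so their positions are nondecreasing in lists 1 and 2.

In every round, the reference signal obeys

$$b_1y_{t-1,0}\le b_2s_{t,0}+b_3z\le b_1y_{t,0}\qquad\text{for both }b\in\{a,a'\}.\tag{5}$$

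Here $z$ is a variable of list 3, to be specified; the term is absent when there are two rates. By (5), the values $y_{t,0}$ are nondecreasing. Hence, $y_T\ge0$, and if $y_T=0$, all three expressions in (5) vanish in every round.

### 3.4. Tables of Rank at Least Two

**Theorem 3.** *Let $V$ have rank at least two. Deciding whether Ring-RLP(V) has a solution of cost zero is strongly NP-complete, even with two rates and costs in $\{0,1\}$. Thus, no polynomial algorithm has a finite approximation ratio unless P = NP. With unit costs, Ring-RLP(V) is strongly NP-hard.*

**Proof.** Membership in NP follows from Lemma 1. Let $a'$ be the last row of $V$. Choose a row $a$ and two rates on which $a$ and $a'$ are not proportional. Since $a\ge a'$ and $a\ne a'$, we may number the rates so that $a_2>a'_2$.

Use Type I switches with $(e_1,e_2)=a+a'$ and $\delta=a_2-a'_2$. In switch round $t=t_i$, insert $x_i$ into list 2 immediately after $s_{t,0}$, with $0\le x_i-s_{t,0}\le1$. The clause inequalities of this round form one block in each chain. The position $\pi_0$ selects $(-y_{t-1,0},x_i)$ in the lower chain and $(-y_{t,0},x_i)$ in the upper chain.

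The closing conditions force $y_T=0$. By (5), all reference variables vanish. Thus, $x_i\in\{0,1\}$ and $(a-a')\cdot X(\pi_0)=\delta x_i$, so the blocks impose exactly the switches (3). Conversely, a bounded solution of the signal system extends to the ordered system by setting the added variables to zero.

By Lemmas 4 and 6, the formula is satisfiable if and only if the demands can be routed with sites $R_0$. Give the nodes of $R_0$ cost zero and all others cost one. All numbers are polynomially bounded, which proves the first claim.

For unit costs, replace each node of $R_0$ by a link of length $\Delta^1$ and ample capacity, and put both its ends in $R_0$. Move any terminals of that node to an end not incident with a closing link. Add one demand that spans the whole upper half between the closing links, and one that spans the whole lower half. Raise the capacities by the loads of these two routes under $R_0$.

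Any feasible routing remains feasible with $R=N$. In that case, the bundles fill the closing links, so the two new demands must take their intended routes. Also, some bundle demands pass through the east links and some through the west links. Every node of $R_0$ is therefore an inner node of some route. It is incident with one link of length $\Delta^1$ and another of positive length, so it must be a site. A solution with at most $|R_0|$ sites thus exists if and only if the formula is satisfiable. □

### 3.5. Tables with Three or More Data Rates

Blocks rely on nodes that are not sites, so they cannot be used to prove that feasibility is hard. We now show that any third rate can take their place.

**Theorem 4.** *Let $V$ have rank at least two and at least three distinct columns. Feasibility of Ring-RLP(V) is strongly NP-complete, even with three rates, two link lengths, and equal capacities.*

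**Proof.** Choose two nonproportional columns and any third column. Let $a$ be a row that is not constant on them. If two of its entries are equal, let $a'$ be a row in which those entries differ. Otherwise, let $a'$ be any row not proportional to $a$ on these columns. In rows $a,a'$, the columns become three distinct positive vectors that span the plane. We can name them $v_1,v_2,v_3$ so that $v_1,v_2$ are independent and one of the following holds:

- $v_3=\kappa v_2$ with $0<\kappa<1$, if two of the vectors are proportional;
- $v_3=\lambda v_1+\kappa v_2$ with $\lambda,\kappa>0$, otherwise.

List 3 is $z_0=0,z_1,\dots,z_{2p}$, with

$$x_i:=z_{2i-1}-z_{2i-2}\in\{0,1\},\qquad z_{2i}-z_{2i-1}\in\{-1,0\}.$$

Consider a round that is not a switch round and is preceded by $i$ switch rounds. All its inequalities select $z_{2i}$, so each term $b_2s$ becomes $b_2s+b_3z_{2i}$. In switch round $t_i$, the reference signal selects $z_{2i-2}$. Thus, every even-indexed variable of list 3 occurs in (5). The switches use row $a$, with $(e_1,e_2)=(a_1,a_2)$ and $\delta=a_3$. There are two cases to consider.

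*Case 1:* $v_3=\kappa v_2$. Use Type I switches. In round $t_i$, both inequalities of each clause signal select $z_{2i-1}$.

The closing conditions give $y_T=0$, since $v_1$ is independent of $v_2$. Then (5) gives $s_{t,0}+\kappa z=0$ in every round, so $\kappa z$ is an integer for the variable $z$ selected by the reference signal. In each round, take $s_{t,j}+\kappa z$ as the new integer middle variable of signal $j$. The clause inequalities become exactly the steps (2) and switches (3).

*Case 2:* $v_3=\lambda v_1+\kappa v_2$. Use Type II switches. Insert a second reference signal between the negative and positive clauses. In every round, it obeys a step with $b=b'=a$ and $\theta=\theta'=0$. In round $t_i$, the variables of list 3 are selected as follows.

| Signal | Lower chain | Upper chain |
|---|---|---|
| First reference | $z_{2i-2}$ | $z_{2i-2}$ |
| Negative clauses | $z_{2i-2}$ | $z_{2i-1}$ |
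| Second reference | $z_{2i-2}$ | $z_{2i}$ |
| Positive clauses | $z_{2i-1}$ | $z_{2i}$ |

The indices are nondecreasing in both chains.

The closing conditions give $y_T=\lambda z_{2p}$. Since $y_T\ge0$, we have $z_{2p}\ge0$. Summing the inequalities of the second reference over all rounds gives

$$a_1y_T\ge a_3z_{2p}=(\lambda a_1+\kappa a_2)z_{2p}.$$

Hence, $z_{2p}\le0$, and so $y_T=0$. Now (5) gives $s_{t,0}v_2+zv_3=0$ in every round. As $v_2,v_3$ are independent, every $z_{2i}$ is zero. Thus, $z_{2i-1}=x_i$, and the clause inequalities again become exactly (2) and (3).

In both cases, a solution of the ordered system solves the signal system. Conversely, a bounded solution of the signal system extends by setting $z_{2i-1}=x_i$ and all other added variables to zero. There are no blocks, so Lemmas 4 and 6 prove that feasibility is strongly NP-complete with two link lengths.

It remains to equalize capacities. We use padding demands, as is usual for ring loading (see Däubel 2019). On a link with row $b$, every load is a multiple of $\gcd(b)$, so we may round its capacity down to such a multiple. This does not change the closing links.

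Choose a multiple $C$ of all entries of $V$ that exceeds every capacity by at least the square of the largest entry. Then $C-c(e)$ is a nonnegative integer combination of the entries of the row of $e$. Add the corresponding demands between the ends of $e$, and set every capacity to $C$.

Consider an east link and the west link with the same row. Each bundle demand uses exactly one of them, as does each padding demand of these two links. Together, these demands use the full capacity $2C$ of the pair. There are two such pairs, and a padding demand routed the long way would use both links of a pair that does not contain its own link. This is impossible. Every padding demand therefore uses its own link, and the new instance is equivalent to the old one. □

## 4. Managerial Insights

If slot requirements were exactly the data rate divided by a spectral efficiency, every table would have rank one. Rounding to whole slots and adding guard bands generally destroy this property. By Theorem 3, any departure from proportionality is enough to make planning on rings hard in the worst case.

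The experiments of Yıldız and Karaşan (2017) use the columns $(2,2,2,2)$, $(4,2,2,2)$, $(8,4,4,2)$, and $(32,16,12,8)$ for 10, 40, 100, and 400 Gbps. No two are proportional. With any one of these rates, a capacitated ring can be planned optimally in polynomial time. With any two, feasibility is easy, but the minimum cost cannot be approximated for general placement costs unless P = NP. With any three, even their minimum utilization ratio $\alpha_{\min}$ is strongly NP-hard to compute on a ring with equal capacities.

The results also limit what stronger formulations can achieve. On a ring, the path-segment formulation has only polynomially many columns. Yet for a table of rank at least two, a lower bound that is always within a finite factor of the optimum would reveal whether the optimum is zero. Unless P = NP, no cuts or reformulation can provide such a bound in polynomial time.

## 5. Conclusions

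This study classifies regenerator location on capacitated rings for every fixed slot table, under free regenerator usage. Assuming P ≠ NP, the polynomial ring result of Yıldız and Karaşan extends exactly to the tables of rank one. Feasibility remains polynomial for just one further class, the tables with two distinct columns.

The hardness results let capacities grow with the instance, and they do not address a fixed number of slots per fiber. We leave open the best approximation ratio for two rates with unit placement costs, and whether the exponent in Theorem 1 can be made independent of the table.
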